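# UNIFORM EFFICIENCY OF A CORRECTED AIC IN SELECTING THE NUMBER OF COMPONENTS IN HIGH-DIMENSIONAL PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how to choose the number of components in principal component analysis so as to minimize the Kullback–Leibler loss of the fitted model, the purpose for which AIC was designed. We assume that $p/n\to c\in(0,\infty)$ and that the observations are linear transforms of i.i.d. variables with finite fourth moment. The positive definite population covariance matrix is arbitrary: it need not be spiked, be well conditioned or have a limiting spectrum. We construct a corrected AIC from the sample eigenvalues and prove that, almost surely, the loss of the selected model is at most $1+o(1)$ times the smallest loss among the candidate models. In probability, this holds uniformly over all covariance matrices. If $c<1$, all models may be candidates. Otherwise we allow up to any fixed fraction, less than one, of $n$ components. The main step shows that, in this range, the population variances of all individual sample components can be estimated simultaneously with vanishing relative error. We also show that the ordinary AIC can be consistent without being efficient.

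*Key words and phrases.* AIC, asymptotic efficiency, free probability, high-dimensional framework, Kullback–Leibler loss, principal component analysis, sample eigenvectors.

## 1. Introduction

Principal component analysis (PCA) summarizes the covariance matrix of $p$ variables by some leading components and a common residual variance. The user has to decide how many components to keep. Let $y_1,\dots,y_n$ be a random sample from a population whose covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Write

$$S_n=\frac1{n-1}\sum_{j=1}^n(y_j-\bar y)(y_j-\bar y)^\top=\sum_{i=1}^p\ell_iv_iv_i^\top,$$

where $\ell_1\ge\dots\ge\ell_p$ and the $v_i$ are orthonormal. The model $M_j$ with $j$ components states that $\lambda_{j+1}=\dots=\lambda_p$. Up to the factor $(n-1)/n$, its normal maximum likelihood fit is

$$\hat\Sigma_j=\sum_{i\le j}\ell_iv_iv_i^\top+\bar\ell_j\sum_{i>j}v_iv_i^\top,\qquad \bar\ell_j=\frac1{p-j}\sum_{i>j}\ell_i .$$

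We measure the fit by twice the Kullback–Leibler divergence between the corresponding centered normal laws,

$$L_j=\operatorname{tr}(\Sigma\hat\Sigma_j^{-1})-\log\det(\Sigma\hat\Sigma_j^{-1})-p. \tag{1.1}$$

Let $d_i=v_i^\top\Sigma v_i$. This is the variance of the $i$th sample component on a new observation. Then

$$L_j=\sum_{i\le j}\log\ell_i+(p-j)\log\bar\ell_j+\Big\{\sum_{i\le j}\frac{d_i}{\ell_i}+\sum_{i>j}\frac{d_i}{\bar\ell_j}\Big\}-\log\det\Sigma-p. \tag{1.2}$$

The criterion AIC of Akaike (1973) replaces the term in braces by $p$ plus $2/n$ times the number of parameters. Following Shibata (1981) and Shao (1997), we call a rule $\hat k$ *efficient* if $L_{\hat k}\le(1+o(1))\min_jL_j$, where the minimum is over the candidate models.

Bai, Choi and Fujikoshi (2018) studied AIC when $p/n\to c>0$ and a model $M_k$ with fixed $k$ is true. They showed that it recovers $k$ under a gap condition. Other penalties, growing $k$ and generalized spiked models were treated by Chakraborty, Mukherjee and Chakrabarti (2020), Hu et al. (2020) and Hung, Huang and Ing (2020). These results concern the recovery of a distinguished rank. Bai, Choi and Fujikoshi (2018, Section 5) left open the high-dimensional study of the risk that AIC is meant to estimate, for lack of suitable results on eigenvectors. This question is meaningful even if no small model is true.

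Two kinds of results bear on it. For a fixed number of spikes, the limits of the $d_i$ and of the losses are known; see Paul (2007) and Donoho, Gavish and Johnstone (2018). For a signal of fixed rank under squared error, optimal truncation rules were found by Gavish and Donoho (2014) and Donoho, Gavish and Romanov (2023).

For general spectra, Ledoit and Péché (2011) found the limits of averages of the $d_i$ over a positive fraction of the indices. Their formula underlies nonlinear shrinkage [Bun, Bouchaud and Potters (2017), Ledoit and Wolf (2022)]. Such averages determine $L_j$ only up to $o(p)$, whereas $\min_jL_j$ may be bounded. Individual eigenvectors were treated, with rates, by Lin and Pan (2024) and Ding, Li and Yang (2024), under high moment assumptions and boundedness and regularity conditions on the spectrum.

Our purpose is to solve the problem for the realized loss (1.1), with no condition on $\Sigma$. We keep the assumptions $p/n\to c$ and i.i.d. standardized coordinates with finite fourth moment. We consider all components if $c<1$, and otherwise the first $(1-\delta)n$, for any fixed $\delta>0$.

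Theorem 3.1 gives functions $\hat d_i$ of the sample eigenvalues such that $\max_i|\hat d_i/d_i-1|\to0$ almost surely. It also shows that the $d_i$ are asymptotically in decreasing order. Theorem 3.2 shows that the resulting corrected AIC is efficient for every sequence of covariance matrices. Its efficiency is therefore uniform in $\Sigma$, and there is no additive remainder. By contrast, the classical efficiency theorems in regression are pointwise in the parameter; see Kabaila (2002).

The form of $\hat d_i$ is familiar from nonlinear shrinkage. What is new is its validity for each eigenvector and every $\Sigma$. We prove an inequality for all approximate eigenvectors of a free probability model of $S_n$ (Lemma 2.5). We then transfer it to $S_n$ by the theorems of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024). Bulk eigenvalues, edges and outliers need no separate treatment.

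Section 2 gives the notation and the lemmas. The main results are stated and proved in Section 3. In Section 4, we compare the new criterion with AIC in the spiked model. Section 5 contains concluding remarks and conjectures. The lemmas are proved in the Appendix.

## 2. Notation and preliminary lemmas

We assume the following.

**(C1)** $p/n\to c\in(0,\infty)$.

**(C2)** $y_j=\mu+\Sigma^{1/2}x_j$, where $x_j=(x_{1j},\dots,x_{pj})^\top$ and $\{x_{ij}\}$ is a double array of i.i.d. real variables with mean 0, variance 1 and finite fourth moment. The matrix $\Sigma=\Sigma_n$ is nonrandom and positive definite.

Our criterion uses a smoothing parameter $m=m_n$, for example $m=2\lceil\log n\rceil$.

**(C3)** $m$ is an even integer, $m\to\infty$ and $\log m=o(\log n)$.

Fix $\delta\in(0,1/2)$ and put

$$N=n-1,\qquad c_n=p/N,\qquad \theta=\pi/m,\qquad q=\min\{p,\lfloor(1-\delta)n\rfloor\}.$$

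Throughout, $n$ is large, so that $q/N\le1-\delta/2$. The letter $C$ denotes positive constants depending only on $c$ and $\delta$. We write $|\cdot|$ for vector norms and $\|\cdot\|$ for operator norms.

Let $Z$ be the $n\times p$ matrix with rows $x_j^\top$. Let $Q$ be an $n\times N$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)^\top$. With

$$Y=N^{-1/2}Q^\top Z,\qquad W=Y^\top Y,$$

we have $S_n=\Sigma^{1/2}W\Sigma^{1/2}$.

By Yin, Bai and Krishnaiah (1988), $\|Z\|/\sqrt n\to1+\sqrt c$ a.s. Apply the same theorem to the difference between $x_{ij}$ and its truncated and standardized version. It follows that, for each $\varepsilon>0$, there is an array of *bounded* standardized i.i.d. variables whose matrix $\tilde Y$ satisfies

$$\|Y-\tilde Y\|\le\varepsilon\quad\text{for all large }n,\text{ a.s.} \tag{2.1}$$

Let $l_\alpha$ be the creation operators on a full Fock space $\mathcal F$, so that $l_\alpha^*l_\beta=\delta_{\alpha\beta}I$. The next lemma combines Theorem 2.10 of Bandeira, Boedihardjo and van Handel (2023) with Theorem 2.6 of Brailovskaya and van Handel (2024).

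**LEMMA 2.1.** *Let $X=X_0+\sum_\alpha\xi_\alpha X_\alpha$, where $X_0,X_\alpha$ are nonrandom real symmetric $D\times D$ matrices and the $\xi_\alpha$ are independent with mean 0 and variance 1. Put $X^{\rm free}=X_0\otimes I+\sum_\alpha X_\alpha\otimes(l_\alpha+l_\alpha^*)$ and*

$$\sigma_1^2=\Big\|\sum_\alpha X_\alpha^2\Big\|,\qquad \sigma_2^2=\sup_{\operatorname{tr}M^*M\le1}\sum_\alpha|\operatorname{tr}X_\alpha M|^2,\qquad \sigma_3=\operatorname{ess\,sup}\max_\alpha\|\xi_\alpha X_\alpha\|.$$

*There is an absolute constant $C_0$ such that, for each $s>0$, with probability at least $1-2De^{-s}$, every eigenvalue of $X$ is within*

$$C_0\{(\sigma_1\sigma_2)^{1/2}(\log D)^{3/4}+\sigma_2s^{1/2}+\sigma_3^{1/3}\sigma_1^{2/3}s^{2/3}+\sigma_3s\}$$

*of the spectrum of $X^{\rm free}$.*

We apply the lemma to symmetric block matrices of size $O(n)$. Their random part consists of at most two copies of $\pm\tilde YU$ and their transposes, where $U$ is nonrandom and $\|U\|\le1$. In that case $\sigma_1=O(1)$ and $\sigma_2+\sigma_3=O(n^{-1/2})$. Hence the distance in the lemma is at most $n^{-1/7}$ with probability at least $1-n^{-10}$, *whatever $X_0$ is*.

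To describe the free model, write $Y=\sum_\alpha x_\alpha Y_\alpha$, where $\alpha=(i,j)$ and $Y_\alpha=N^{-1/2}Q^\top e_je_i^\top$. Both $Y$ and $\tilde Y$ have the free version

$$Y^{\rm free}=A+B^*,\qquad A=\sum_\alpha Y_\alpha\otimes l_\alpha,\qquad B=\sum_\alpha Y_\alpha^\top\otimes l_\alpha .$$

Identifying a $p\times p$ matrix $M$ with $M\otimes I$, we obtain directly

$$A^*A=I,\qquad B^*MB=(N^{-1}\operatorname{tr}M)\,I. \tag{2.2}$$

**LEMMA 2.2.** *Under (C1) and (C2), there is $\kappa=\kappa(c,\delta)\in(0,1)$ such that, a.s. for all large $n$,*

$$\kappa\lambda_i\le\ell_i\le\lambda_i/\kappa\quad(i\le q),\qquad W+t\Sigma^{-1}\succeq C^{-1}I\quad(t\ge\kappa\lambda_q).$$

Thus $\ell_1,\dots,\ell_q$ lie in the nonrandom set $\mathcal T=\bigcup_{i\le q}[\kappa\lambda_i,\lambda_i/\kappa]$. However widely the $\lambda_i$ are spread, $\mathcal T$ has a subset $\mathcal T_n$ of $O(n^2)$ points that approximates each of its points with relative error at most $1/n$.

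Next, write $\langle f\rangle=N^{-1}\sum_{k=1}^pf(\lambda_k)$, and define

$$r=r(\lambda)=\frac{\lambda}{\omega-\lambda},\qquad \psi(\omega)=\omega(1+\langle r\rangle)=\omega+\langle\lambda\rangle+\Big\langle\frac{\lambda^2}{\omega-\lambda}\Big\rangle.$$

For $z$ in the upper half-plane $\mathbb C^+$, the Marčenko–Pastur equation $\psi(\omega)=z$ has a unique solution $\omega=\omega(z)$ in $\mathbb C^+$. Moreover, $1/\omega(z)=\int(z-s)^{-1}\nu(ds)$ for a probability measure $\nu$ on $[0,\infty)$; see Silverstein and Bai (1995). Set

$$\rho(z)=z/\omega(z)=1+\langle r\rangle.$$

Taking imaginary parts in $\psi(\omega)=z$ gives

$$1-\langle|r|^2\rangle=\operatorname{Im}z/\operatorname{Im}\omega>0. \tag{2.3}$$

**LEMMA 2.3.** *For $z,z'\in\mathbb C^+$,*

$$|\rho(z)|\le1+\sqrt{c_n},\qquad |\rho(z)-\rho(z')|^3\le C|z-z'|/|z|.$$

*In particular, $\rho$ extends continuously to $(0,\infty)$. If $|z|\ge\kappa\lambda_q$, then $|\rho(z)|\ge1/C$.*

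The sample version of $\rho$ is

$$\hat\rho(z)=1+\frac1N\sum_{k=1}^p\frac{\ell_k}{z-\ell_k}=\frac1N\sum_{k=1}^N\frac z{z-\ell_k}, \tag{2.4}$$

where $\ell_k=0$ for $k>p$. We also put $\tau(z)=N^{-1}\operatorname{tr}\Sigma(z-S_n)^{-1}$.

**LEMMA 2.4.** *Under (C1)–(C3), a.s.,*

$$\hat\rho(z)-\rho(z)\to0,\qquad \tau(z)-1+1/\hat\rho(z)\to0,$$

*uniformly over $|z|\in\mathcal T$ and $\theta\le\arg z\le\pi-\theta$.*

Lemma 2.4 is a version of the results of Silverstein (1995) and Ledoit and Péché (2011) that is uniform over scales. It concerns averages only. Individual eigenvectors are controlled by the next lemma, which is the key to the paper. For $t>0$, let

$$H_t=\begin{pmatrix}t\Sigma^{-1}&-\tilde Y^\top\\-\tilde Y&I_N\end{pmatrix}.$$

**LEMMA 2.5.** *Let $t\ge\kappa\lambda_q$ and $0<\eta\le1$. If a unit vector $\xi=(w,u)\in(\mathbb C^p\oplus\mathbb C^N)\otimes\mathcal F$ satisfies $|H_t^{\rm free}\xi|\le\eta$, then*

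$$\big|\,|\rho(t)|^2|w|^2-|u|^2\big|\le C\eta^{1/5}.$$

The last lemma says that the Ledoit–Péché shrinkage function preserves order.

**LEMMA 2.6.** *If $t_0\ge\kappa\lambda_q$ and $\nu([0,t_0))>0$, then $t/|\rho(t)|^2$ is nondecreasing on $[t_0,\infty)$.*

## 3. Main results

We first estimate the unknown quantities in (1.2), and then prove the efficiency of the resulting criterion.

### 3.1. The variances of the sample components

Define

$$\hat d_i=\frac{\ell_i}{|\hat\rho(\ell_ie^{\mathrm i\theta})|^2},\qquad i\le q. \tag{3.1}$$

Of the remaining $d_i$, we need only the sum $R=\sum_{i>q}d_i$. If $q=p$, put $\hat R=R=0$. Otherwise put

$$\hat R=-\frac Nm\sum_{k=1}^m\frac{z_k}{\hat\rho(z_k)},\qquad z_k=\ell_qe^{\mathrm i(2k-1)\theta}. \tag{3.2}$$

This is real, since the $z_k$ come in conjugate pairs. It is a discretized contour integral of the kind used by Mestre (2008).

**THEOREM 3.1.** *Suppose that (C1)–(C3) hold. Then, almost surely:*

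(i) *$\max_{i\le q}|\hat d_i/d_i-1|\to0$, and $C^{-1}\le d_i/\ell_i\le C$ for all $i\le q$ and all large $n$.*

(ii) *$(\hat R-R)/(n\ell_q)\to0$.*

(iii) *$\limsup_n\max_{i<k\le q}d_k/d_i\le1$.*

**PROOF.** (i) Fix $\eta\in(0,1)$, and choose $\tilde Y$ in (2.1) with $\varepsilon=\eta^2$. For $t\in\mathcal T_n$ and either sign, let

$$J=\pm(1+\sqrt{c_n})^{-2}\operatorname{diag}\big(|\rho(t)|^2I_p,\,-I_N\big)+C_1\eta^{1/5}I,$$

where $C_1$ is one plus the constant of Lemma 2.5. Note that $J\succeq(\eta-1)I$. We have

$$J+\eta^{-2}(H_t^{\rm free})^2\succeq\eta I. \tag{3.3}$$

Indeed, for a unit vector $\xi$ with $|H_t^{\rm free}\xi|\le\eta$, the required bound follows from Lemma 2.5. For any other unit vector, the second term contributes at least 1.

We transfer (3.3) to $H_t$ by linearization, an idea due in this context to Haagerup and Thorbjørnsen (2005). For $s\in[0,1]$, let

$$X_s=\begin{pmatrix}J+sI&H_t\\H_t&-\eta^2I\end{pmatrix}.$$

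Write $H=H_t^{\rm free}$ and $E=J+sI+\eta^{-2}H^2$. Then $E\succeq\eta I$ and $H^2\preceq\eta^2(E+I)\preceq2\eta E$. Therefore

$$(X_s^{\rm free})^{-1}=\begin{pmatrix}E^{-1}&\eta^{-2}E^{-1}H\\ \eta^{-2}HE^{-1}&\eta^{-4}HE^{-1}H-\eta^{-2}I\end{pmatrix}$$

has norm at most $C\eta^{-3}$. This bound does not involve $\Sigma$.

Apply Lemma 2.1 for both signs, all $t\in\mathcal T_n$ and all $s\in\{0,1/n,\dots,1\}$. By the Borel–Cantelli lemma, a.s. for all large $n$, none of these matrices $X_s$ has an eigenvalue within $\eta^3/(2C)$ of zero. Hence $X_s$ is invertible for every $s\in[0,1]$, and so is its Schur complement $J+sI+\eta^{-2}H_t^2$. Since $J+\eta^{-2}H_t^2\succeq-I$, it follows that $J+\eta^{-2}H_t^2$ is positive definite. Using both signs, we obtain

$$\big|\,|\rho(t)|^2|w|^2-|u|^2\big|\le C\eta^{1/5}|\xi|^2+C\eta^{-2}|H_t\xi|^2 \tag{3.4}$$

for all $\xi=(w,u)\in\mathbb R^{p+N}$ and all $t\in\mathcal T_n$.

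For $i\le q$, take $w=\Sigma^{1/2}v_i$ and $u=Yw$. Then

$$|w|^2=d_i,\qquad |u|^2=\ell_i\le Cd_i,\qquad Ww=\ell_i\Sigma^{-1}w.$$

Choose $t\in\mathcal T_n$ with $|t/\ell_i-1|\le1/n$. The vector

$$H_t\xi=\big((t/\ell_i-1)Ww+(Y-\tilde Y)^\top u,\ (Y-\tilde Y)w\big)$$

has norm at most $C(n^{-1}+\eta^2)|w|$. By (3.4) and Lemma 2.3,

$$\limsup_n\max_{i\le q}\big|\ell_i/d_i-|\rho(\ell_i)|^2\big|\le C\eta^{1/5}\quad\text{a.s.}$$

Letting $\eta\to0$ along a sequence, we get

$$\max_{i\le q}\big|\ell_i/d_i-|\rho(\ell_i)|^2\big|\to0\quad\text{a.s.} \tag{3.5}$$

By Lemmas 2.3 and 2.4, $C^{-1}\le|\rho(\ell_i)|\le C$ and $\hat\rho(\ell_ie^{\mathrm i\theta})-\rho(\ell_i)\to0$ uniformly in $i\le q$. This proves (i).

(ii) Let $t=\ell_q$, and let the $z_k$ be as in (3.2). By partial fractions,

$$\chi(s):=\frac1{1+(s/t)^m}=\frac1m\sum_{k=1}^m\frac{z_k}{z_k-s}.$$

For $s\ge0$ and $m\ge4$, we have

$$\min\{(s/t)^m,(t/s)^m\}\le\frac{C\theta^2t^2}{|z_1-s|^2}\le-C\theta t\operatorname{Im}\frac1{z_1-s}. \tag{3.6}$$

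Here we used $|e^{\mathrm i\theta}-a|^2\le(1-a)^2+a\theta^2$ for $a\ge0$, and $a^{m-2}(1-a)^2\le Cm^{-2}$ for $a\in[0,1]$. The left-hand side of (3.6) bounds $1-\chi(s)$ for $s\le t$, and $\chi(s)$ for $s\ge t$. Since $\tau(z_1)$ is bounded by Lemmas 2.3 and 2.4,

$$|R-\operatorname{tr}\Sigma\chi(S_n)|\le C\theta tN|\tau(z_1)|=o(nt).$$

By Lemma 2.4 and $\sum_kz_k=0$, for $q<p$ we also have

$$\operatorname{tr}\Sigma\chi(S_n)=\frac Nm\sum_kz_k\tau(z_k)=\hat R+o(nt).$$

(iii) With the same $\chi$, Lemma 2.4 and (2.4) give

$$\int\chi\,d\nu=\frac1N\sum_{k=1}^N\chi(\ell_k)+o(1)\ge\frac{N-q}{2N}+o(1)\ge\frac\delta4+o(1).$$

If $\nu([0,t))=0$, then (3.6) gives $\int\chi\,d\nu\le C\theta|\rho(z_1)|\le C\theta$. This is impossible for large $n$. Hence Lemma 2.6 applies with $t_0=\ell_q$, and (iii) follows from (3.5). □

### 3.2. The corrected AIC

Take the candidate models to be those with index in

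$$\mathcal K=\{j:\ 0\le j\le p-1,\ j\le(1-2\delta)n\}.$$

If $c<1$ and $\delta<(1-c)/2$, then for large $n$ this set contains all of $0,\dots,p-1$, and $\hat R=0$. Guided by (1.2), we define the high-dimensional AIC by

$$\mathrm{HAIC}_j=\sum_{i\le j}\log\ell_i+(p-j)\log\bar\ell_j+\sum_{i\le j}\frac{\hat d_i}{\ell_i}+\frac1{\bar\ell_j}\Big(\sum_{j<i\le q}\hat d_i+\hat R\Big).$$

Let $\hat k_{\rm H}$ minimize $\mathrm{HAIC}_j$ over $\mathcal K$. The rule uses only the sample eigenvalues. By Lemma 2.2, it is well defined for all large $n$, a.s.

**THEOREM 3.2.** *Suppose that (C1)–(C3) hold. There are random variables $\varepsilon_n\to0$ a.s. such that, a.s. for all large $n$,*

$$|(\mathrm{HAIC}_j-\mathrm{HAIC}_k)-(L_j-L_k)|\le\varepsilon_n(L_j+L_k)\qquad\text{for all }j,k\in\mathcal K. \tag{3.7}$$

*Consequently,*

$$L_{\hat k_{\rm H}}\le(1+o(1))\min_{j\in\mathcal K}L_j\quad\text{a.s.}, \tag{3.8}$$

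*and, for every $\varepsilon>0$,*

$$\sup_{\Sigma\succ0}P\Big(L_{\hat k_{\rm H}}>(1+\varepsilon)\min_{j\in\mathcal K}L_j\Big)\to0. \tag{3.9}$$

**PROOF.** All statements below hold a.s. for large $n$, uniformly over $k<j$ in $\mathcal K$. Let $\phi(s)=s-1-\log s$. Put $a_{ij}=\ell_i$ for $i\le j$, and $a_{ij}=\bar\ell_j$ for $i>j$. Hadamard's inequality $\det\Sigma\le\prod_id_i$ and (1.2) give

$$L_j\ge\sum_{i=1}^p\phi(d_i/a_{ij}). \tag{3.10}$$

*Step 1: the error of the criterion.* The difference in (3.7) equals

$$\sum_{k<i\le j}(\hat d_i-d_i)\Big(\frac1{\ell_i}-\frac1{\bar\ell_k}\Big)+\Delta_j\Big(\frac1{\bar\ell_j}-\frac1{\bar\ell_k}\Big),$$

where $\Delta_j=\sum_{j<i\le q}(\hat d_i-d_i)+\hat R-R$.

By Theorem 3.1(i), $|\hat d_i-d_i|\le o(1)\ell_i$. If $q<p$, then $(p-j)\bar\ell_j\ge(q-j)\ell_q\ge(\delta n-1)\ell_q$. Thus Theorem 3.1(ii) yields $|\Delta_j|\le o(1)(p-j)\bar\ell_j$, whether or not $q=p$. Moreover,

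$$0\le(p-j)\bar\ell_j\Big(\frac1{\bar\ell_j}-\frac1{\bar\ell_k}\Big)=\sum_{k<i\le j}\Big(\frac{\ell_i}{\bar\ell_k}-1\Big).$$

Hence the left-hand side of (3.7) is at most

$$o(1)\sum_{k<i\le j}\Big(1+\frac{\ell_i}{\bar\ell_k}\Big)\le o(1)\,(j-k+L_k). \tag{3.11}$$

In the last step we used $\ell_i\le Cd_i$, the inequality $s\le2\phi(s)+2$, and (3.10).

*Step 2: two different models cannot both fit very well.* We claim that

$$j-k\le C(L_j+L_k). \tag{3.12}$$

Choose $\beta>0$ so that the Marčenko–Pastur law with ratio $c$ gives mass at least $3\beta$ to $(1+\sqrt c,\infty)$. For fixed $\gamma\in(0,1)$, $i\le q$ and $z=\ell_ie^{\mathrm i\gamma}$, take the imaginary part of $\hat\rho(z)/z$ in (2.4). This gives

$$\#\{l:|\ell_l/\ell_i-1|\le\gamma\}\le C\gamma N|\hat\rho(z)|\le\beta p/4, \tag{3.13}$$

where the last inequality holds by Lemmas 2.3 and 2.4, once $\gamma$ is fixed small enough.

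Put $b=1+\gamma/5$, so that $b^2\le1+\gamma/2$. Call an index $i$ *separated* if $a_{ij}/a_{ik}\notin(1/b,b)$. For a separated index, $\phi(d_i/a_{ij})+\phi(d_i/a_{ik})\ge1/C$. By (3.10), the claim follows whenever there are at least $(j-k)/2$ separated indices. We distinguish three cases.

(a) Suppose $j-k\ge\beta p/2$. The eigenvalues $\ell_i$ with $k<i\le j$ and $i$ not separated are within a factor $b^2$ of each other. By (3.13), there are at most $\beta p/4\le(j-k)/2$ of them.

(b) Suppose $j-k<\beta p/2$ and $k\le(1-\beta)p$. Then $p-j>\beta p/2$. By (3.13), at least half of $\ell_{j+1},\dots,\ell_p$ are below $(1-\gamma)\ell_j$. Hence $\ell_j\ge b^2\bar\ell_j$, and so either $\ell_j\ge b\bar\ell_k$ or $\bar\ell_k\ge b\bar\ell_j$. In the first event, all indices in $(k,j]$ are separated. In the second, all indices $i>j$ are separated, and there are more than $j-k$ of them.

(c) Suppose $k>(1-\beta)p$. By the Marčenko–Pastur theorem, at least $2\beta p$ eigenvalues of $W$ exceed $1+\sqrt c$. The matrix $\Sigma^{-1/2}\hat\Sigma_k\Sigma^{-1/2}$ differs from $W$ by a matrix of rank less than $\beta p$. So it has at least $\beta p$ such eigenvalues, and (1.1) gives $L_k\ge\beta p\,\phi(1/(1+\sqrt c))$. Since $j-k<\beta p$, the claim holds in this case too.

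*Step 3: conclusion.* Inequalities (3.11) and (3.12) prove (3.7). Applying (3.7) to $\hat k_{\rm H}$ and a minimizer of the loss gives

$$(1-\varepsilon_n)L_{\hat k_{\rm H}}\le(1+\varepsilon_n)\min_{j\in\mathcal K}L_j,$$

which is (3.8). Finally, (3.8) holds for every sequence $\Sigma_n$. Taking a sequence that comes within $1/n$ of the supremum proves (3.9). □

### 3.3. Discussions and further remarks

Inequality (3.12) explains why uniform efficiency is possible in high dimensions. Of any two different candidate models, at least one has a loss bounded away from zero. An error of $o(1)$ per component in the comparison is therefore negligible.

Under normality, Akaike's risk also includes the estimation of $\mu$. Up to a constant free of $j$, it equals $n$ times the expected loss of $\gamma_n\hat\Sigma_j$, where $\gamma_n=(n-1)/(n+1)$. Theorem 3.2 holds for these rescaled fits, with the same proof, if the last two terms of $\mathrm{HAIC}_j$ are divided by $\gamma_n$. Our statements concern the loss itself and not its expectation. Under (C2) alone, $\hat\Sigma_j$ may be singular with positive probability.

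Theorem 3.1 has consequences beyond model selection. The variance $\sum_{i\le j}d_i$ that the first $j$ components explain on new data is estimated with vanishing relative error, simultaneously for all $j\le q$. For $c<1$, the theorem gives

$$(1-o(1))\sum_id_iv_iv_i^\top\preceq\sum_i\hat d_iv_iv_i^\top\preceq(1+o(1))\sum_id_iv_iv_i^\top\quad\text{a.s.}$$

Thus this nonlinear shrinkage estimator reproduces its finite-sample oracle in every direction, for every sequence $\Sigma_n$.

## 4. Comparison with AIC in the spiked model

In this section, $k$ and $\lambda_1\ge\dots\ge\lambda_k>1$ are fixed, and $\lambda_{k+1}=\dots=\lambda_p=1$. For $\lambda\ge1+\sqrt c$, let

$$\psi_c(\lambda)=\lambda+\frac{c\lambda}{\lambda-1},\qquad g(\lambda)=\log\psi_c(\lambda)-\frac{\lambda^2\{\psi_c(\lambda)-1\}}{\psi_c(\lambda)^2}.$$

The function $g/(\psi_c-1)$ is the decreasing function $(\log\psi_c)/(\psi_c-1)$ minus the increasing function $(\lambda/\psi_c)^2$. It is positive at $1+\sqrt c$ and tends to $-1$. Hence $g$ has a unique zero $\lambda_*(c)>1+\sqrt c$.

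**THEOREM 4.1.** *Suppose that (C1)–(C3) hold in the spiked model above. Put $\lambda_i^+=\max\{\lambda_i,1+\sqrt c\}$. For each fixed $j$,*

$$L_j\to\sum_{i\le k}\phi(\lambda_i)+\sum_{i\le j}g(\lambda_i^+)\quad\text{in probability}. \tag{4.1}$$

*If no $\lambda_i$ equals $\lambda_*(c)$, then $\hat k_{\rm H}$, and every other efficient rule on $\mathcal K$, converges in probability to $k_*=\#\{i:\lambda_i>\lambda_*(c)\}$.*

**PROOF.** For fixed $i$, we have $\ell_i\to\psi_c(\lambda_i^+)$ a.s.; see Lemma 2.1 of Bai, Choi and Fujikoshi (2018). The measure $\nu$ converges to the companion Marčenko–Pastur law. For that law, $\omega(\psi_c(\lambda))=\lambda$ when $\lambda\ge1+\sqrt c$. By the equicontinuity in Lemma 2.3 and by (3.5),

$$d_i\to(\lambda_i^+)^2/\psi_c(\lambda_i^+).$$

Let $\bar d_j=(p-j)^{-1}\sum_{i>j}d_i$. Then $\bar d_j=1+O(1/p)$. Also $\bar\ell_j=1+O_P(1/p)$, because $\operatorname{tr}S_n-\operatorname{tr}\Sigma=O_P(1)$. Therefore

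$$(p-j)(\bar d_j/\bar\ell_j+\log\bar\ell_j)=\operatorname{tr}\Sigma-\sum_{i\le j}d_i+o_P(1).$$

Substitution in (1.2) gives (4.1).

The limit in (4.1) has its unique minimum at $j=k_*$. By (3.12), $L_j\ge j/C-L_0$ throughout $\mathcal K$. So an efficient rule stays in a fixed finite set with probability tending to one, and the last assertion follows. □

For $c<1$ and $o(p)$ candidate models, AIC selects $k$ when $\lambda_k>1+\sqrt c$ and the gap condition

$$\psi_c(\lambda_k)-1-\log\psi_c(\lambda_k)>2c$$

holds [Bai, Choi and Fujikoshi (2018), Theorem 3.1]. Take $k=1$, and suppose that this condition holds with $\lambda_1<\lambda_*(c)$. Then AIC is consistent, but the ratio of its loss to the smallest loss tends to $1+g(\lambda_1)/\phi(\lambda_1)>1$. An example is $c=1/3$ and $\lambda_1=2$, where the limit is about $1.14$.

The excess can be much larger. Let $\lambda_1=1+s\sqrt c$ with $1<s<\sqrt3$. As $c\to0$,

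$$\psi_c-1-\log\psi_c\sim\frac c2\Big(s+\frac1s\Big)^2,\qquad g(\lambda_1)\sim\frac c2\Big(2+\frac3{s^2}-s^2\Big),\qquad \phi(\lambda_1)\sim\frac{cs^2}2.$$

So the gap condition holds for small $c$, and the limiting ratio approaches $2s^{-2}+3s^{-4}$. This can be arbitrarily close to 5. The constants $\sqrt3$ and 5 also occur in the denoising problem of Gavish and Donoho (2014).

## 5. Concluding remarks and conjectures

When $p$ and $n$ are proportional, the ordinary AIC can identify the true number of spikes and still fail to minimize the Kullback–Leibler loss. Under (C1)–(C3), replacing its parameter count by a penalty computed from the sample eigenvalues gives efficiency over $\mathcal K$, uniformly in the covariance matrix. The results are asymptotic. We have not studied the rate of convergence or the choice of $m$ in finite samples. We close with two conjectures.

**CONJECTURE 1.** *For normal data, a suitable polynomially growing $m$ gives $\max_{i\le q}|\hat d_i/d_i-1|\le n^{-1/4+o(1)}$ with probability tending to one, uniformly in $\Sigma$.*

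The exponent is suggested by Lemma 2.3 and the eigenvalue spacing $n^{-3/4}$ at a cusp of the spectral density.

**CONJECTURE 2.** *For normal data, a uniformly efficient criterion also exists when $p\to\infty$ and $p/n\to0$.*

## APPENDIX

### A.1. Proof of Lemma 2.2

Let the columns of the $p\times q$ matrix $U$ be the first $q$ eigenvectors of $\Sigma$. By (2.2), $\|Y^{\rm free}\|\le C$ and

$$|Y^{\rm free}Uw|\ge|AUw|-|B^*Uw|\ge(1-\sqrt{q/N})|w|\ge\delta|w|/4.$$

By the Schur complement formula, the free version of

$$X=\begin{pmatrix}0&(\tilde YU)^\top\\ \tilde YU&I_N\end{pmatrix}$$

has an inverse of norm at most $C$. Lemma 2.1 and the Borel–Cantelli lemma give $|\tilde YUw|=|X(w,0)|\ge|w|/(2C)$ for all $w$ and all large $n$, a.s. The constant does not depend on the truncation. By (2.1), the same bound holds for $Y$ with $4C$ in place of $2C$.

The bounds on $\ell_i$ now follow from the Courant–Fischer theorem and $\|Y\|\le C$.

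For the last assertion, write $w=w_1+w_2$ with $w_1=UU^\top w$. For $t\ge\kappa\lambda_q$,

$$t\,w^\top\Sigma^{-1}w\ge\kappa|w_2|^2,\qquad |w_1|\le C|Yw_1|\le C(|Yw|+|w_2|).$$

Hence $|w|^2\le Cw^\top(W+t\Sigma^{-1})w$. □

### A.2. Proof of Lemma 2.3

By (2.3) and the Cauchy–Schwarz inequality, $|\rho-1|\le\sqrt{c_n}$.

The Hölder bound is analogous to that of Biane (1997) for convolution with a semicircle law. Use primes for quantities at $z'$. We have $z-z'=(\omega-\omega')(1-\langle rr'\rangle)$. By (2.3),

$$\operatorname{Re}(1-\langle rr'\rangle)\ge\tfrac12\langle|r-\bar r'|^2\rangle\ge\frac{|\rho-\bar\rho'|^2}{2c_n}\ge\frac{|\rho-\rho'|^2}{2c_n}.$$

The last step holds because $\operatorname{Im}\rho$ and $\operatorname{Im}\rho'$ are both negative. Thus $|\rho-\rho'|^2|\omega-\omega'|\le2c_n|z-z'|$. Multiplying the identity

$$z(\rho'-\rho)=\rho\rho'(\omega-\omega')+\rho(z'-z)$$

by $|\rho-\rho'|^2$ gives $|z||\rho-\rho'|^3\le C|z-z'|$.

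For the lower bound, put $K=8c_n/\delta$. If $|\omega|\le(1+K)\lambda_q$, then $|\rho|=|z|/|\omega|\ge\kappa/(1+K)$. Otherwise $|r(\lambda_k)|\le1/K$ for $k>q$. Applying the Cauchy–Schwarz inequality to the first $q$ terms of $\langle r\rangle$, we get

$$|\rho|\ge1-\sqrt{q/N}-c_n/K\ge\delta/8.\qquad\square$$

### A.3. Proof of Lemma 2.4

Fix $z$ in the stated range. After rescaling $\Sigma$, we may assume $|z|=1$. Put $G=(z\Sigma^{-1}-W)^{-1}$, so that

$$\tau=N^{-1}\operatorname{tr}G,\qquad \hat\rho=1+N^{-1}\operatorname{tr}GW.$$

For $a,a'\ge0$ and $\theta\le|\vartheta|\le\pi$,

$$|e^{\mathrm i\vartheta}a-a'|\ge(a+a')\sin(\theta/2). \tag{A.1}$$

Applying this to quadratic forms and using Lemma 2.2 gives $\|G\|\le C/\theta$.

*Regularization.* Let

$$P=\Sigma^{-1}+\theta^{12}I,\qquad W^\circ=N^{-1}\sum_{j=1}^nx_jx_j^\top,\qquad G^\circ=(zP-W^\circ)^{-1}.$$

Define $\tau^\circ=N^{-1}\operatorname{tr}G^\circ$ and $\rho^\circ=1+N^{-1}\operatorname{tr}G^\circ W^\circ$. The matrix $W^\circ-W$ is nonnegative definite, of rank at most one. Suppose that $\|W^\circ\|\le C$ and that the conclusions of Lemma 2.2 hold. Then $\|G^\circ\|\le C/\theta$, and the resolvent identity gives

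$$|\tau-\tau^\circ|+|\hat\rho-\rho^\circ|\le C(\theta^{12}+n^{-1})\theta^{-2}\le C\theta^{10}. \tag{A.2}$$

For every sample, (A.1) gives $\|G^\circ\|\le C\theta^{-13}=n^{o(1)}$. Also,

$$\rho^\circ=1-c_n+zN^{-1}\operatorname{tr}(z-P^{-1/2}W^\circ P^{-1/2})^{-1}.$$

Replacing one $x_j$ changes each of these resolvents by a matrix of rank at most two. So it changes $\tau^\circ$ and $\rho^\circ$ by at most $n^{-1+o(1)}$. Let $\tau_0$ and $\rho_0$ be their expectations. By the bounded differences inequalities, their variances are at most $n^{-1+o(1)}$, and

$$|\tau^\circ-\tau_0|+|\rho^\circ-\rho_0|\le n^{-1/3} \tag{A.3}$$

with probability at least $1-\exp(-n^{1/4})$.

*Equations for the expectations.* We follow the usual leave-one-out argument. Write $\approx$ for equality up to an error whose $L^2$ norm is at most $n^{-1/2+o(1)}$. Let $G_j$ be $G^\circ$ with $x_j$ omitted, and put

$$\beta_j=(1-x_j^\top G_jx_j/N)^{-1}.$$

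Then $G^\circ x_j=\beta_jG_jx_j$ and $\rho^\circ=1+N^{-1}\sum_j(\beta_j-1)$. The number $x_j^\top G_jx_j$ is a nonnegative combination of terms $(z-s)^{-1}$ with $s\ge0$. Hence (A.1) gives $|\beta_j|\le C/\theta$.

If $M$ is independent of $x_j$ and $\|M\|\le n^{o(1)}$, the fourth moment assumption gives $x_j^\top Mx_j/N\approx\operatorname{tr}M/N$. It follows, in turn, that

$$\beta_j(1-\tau_0)\approx1,\qquad \rho_0(1-\tau_0)\approx1,\qquad \beta_j\approx\rho_0. \tag{A.4}$$

Since $\operatorname{Im}\rho_0\le0$, the matrix $F=(zP-\rho_0)^{-1}$ has norm at most $n^{o(1)}$. Moreover,

$$N^{-1}\operatorname{tr}FW^\circ G^\circ=N^{-2}\sum_j\beta_jx_j^\top G_jFx_j\approx\rho_0N^{-1}\operatorname{tr}FG^\circ.$$

As $G^\circ-F=F(W^\circ-\rho_0)G^\circ$, we obtain

$$\tau_0\approx\big\langle(z/\lambda+z\theta^{12}-\rho_0)^{-1}\big\rangle. \tag{A.5}$$

*Conclusion.* Suppose that (A.2) and (A.3) hold. We have $|\tau|+|\hat\rho|\le C/\theta$, so (A.4) gives

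$$\hat\rho(1-\tau)=1+O(\theta^9),\qquad |\hat\rho|\ge\theta/C. \tag{A.6}$$

By (2.4), $\hat\omega=z/\hat\rho$ is the reciprocal of the Cauchy transform of a probability measure. Thus $\operatorname{Im}\hat\omega\ge\operatorname{Im}z\ge\sin\theta$. For every $\lambda>0$,

$$|z/\lambda-\hat\rho|=|\hat\rho|\,|\hat\omega-\lambda|/\lambda\ge|\hat\rho|\operatorname{Im}\hat\omega/|\hat\omega|\ge\theta^3/C.$$

Therefore (A.5) implies $\tau=\langle(z/\lambda-\hat\rho)^{-1}\rangle+O(\theta^4)$. Substituting in (A.6) and multiplying by $\hat\omega$, we find

$$z':=\psi(\hat\omega)=z+O(\theta^2).$$

Hence $z'\in\mathbb C^+$, and $\hat\omega=\omega(z')$ by uniqueness. Lemma 2.3 now gives

$$\hat\rho(z)=(z/z')\rho(z')=\rho(z)+O(\theta^{2/3}).$$

The assertion on $\tau$ follows from (A.6).

By the Borel–Cantelli lemma, these bounds hold a.s. for all large $n$, simultaneously for $|z|\in\mathcal T_n$ and $\arg z$ in a grid of mesh $1/n$. Finally, $z\,\partial_zG=-G-GWG$ has norm at most $C\theta^{-2}$. Together with Lemma 2.3, this extends the bounds to the whole range. □

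### A.4. Proof of Lemma 2.5

The use of creation operators to factorize a free operator goes back to Lehner (1999). Here we apply it at two conjugate spectral parameters and compare the results.

Rescale so that $t=1$. We may assume that $\eta$ is small, since the assertion is otherwise trivial. Let

$$z=e^{\mathrm i\eta},\qquad \omega=\omega(z),\qquad \rho=\rho(z),\qquad y=\operatorname{Im}\omega.$$

By Lemma 2.3, $C^{-1}\le|\omega|=1/|\rho|\le C$ and $|\rho-\rho(1)|\le C\eta^{1/3}$. It therefore suffices to prove

$$\big|\,|\omega|^2|u|^2-|w|^2\big|\le C\eta^{1/5}. \tag{A.7}$$

Define

$$f=\omega u-Aw,\qquad f'=\bar\omega u-Aw.$$

Let $(\cdot,\cdot)$ be the inner product, linear in its second argument. Since $|Aw|=|w|$,

$$(f',f)=\omega^2|u|^2-2\omega\operatorname{Re}(u,Aw)+|w|^2.$$

Consequently,

$$|\omega|^2|u|^2-|w|^2=y^{-1}\operatorname{Im}\{\bar\omega\,(f',f)\}. \tag{A.8}$$

We shall bound $(f',f)$ by showing that $f$ and $f'$ are almost fixed by two different contractions.

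The hypothesis implies that

$$e_1=\Sigma^{-1}w-A^*u-Bu,\qquad e_2=zu-Aw-B^*w$$

satisfy $|e_1|\le\eta$ and $|e_2|\le2\eta$. Regard $r$ as the matrix $\Sigma(\omega-\Sigma)^{-1}$, so that $r^{-1}=\omega\Sigma^{-1}-I$. Put $T=Ar^*B$. By (2.2) and (2.3),

$$T^*T=hI,\qquad \|B^*r\|^2=h,\qquad\text{where } h=\langle|r|^2\rangle=1-\frac{\sin\eta}y.$$

Now $A^*f=\omega A^*u-w=r^{-1}w-\omega Bu-\omega e_1$. Applying $B^*r$ gives

$$T^*f=B^*w-\omega\langle r\rangle u-\omega B^*re_1.$$

Since $\omega(1+\langle r\rangle)=z$, we obtain

$$\zeta:=f-T^*f=e_2+\omega B^*re_1,\qquad |\zeta|\le C\eta.$$

Expanding $|f-Tf|^2$ yields the identity

$$|f-Tf|^2+\frac{\sin\eta}y|f|^2=2\operatorname{Re}(\zeta,f).$$

It follows that

$$|f|\le Cy,\qquad |f-Tf|\le C(\eta y)^{1/2}. \tag{A.9}$$

The same computation with $\bar z,\bar\omega,r^*$ in place of $z,\omega,r$ proves (A.9) for $f'$ and $T'=ArB$.

If $y\le\eta^{1/5}$, then (A.8) and (A.9) bound the left-hand side of (A.7) by $Cy$, as required.

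Suppose that $y>\eta^{1/5}$. By (2.2), $(T'f',Tf)=\langle\bar r^2\rangle(f',f)$. Hence (A.9) gives

$$|1-\langle\bar r^2\rangle|\,|(f',f)|\le|f'-T'f'|\,|f|+|T'f'|\,|f-Tf|\le C\eta^{1/2}y^{3/2}.$$

On the other hand,

$$|1-\langle\bar r^2\rangle|\ge\langle|r|^2-\operatorname{Re}r^2\rangle=2\langle(\operatorname{Im}r)^2\rangle\ge2(\operatorname{Im}\rho)^2/c_n.$$

Since $y=\operatorname{Im}(z/\rho)\le C(\eta+|\operatorname{Im}\rho|)$ and $\eta$ is small, we have $|\operatorname{Im}\rho|\ge y/C$. Thus $|(f',f)|\le C\eta^{1/2}y^{-1/2}$. By (A.8), the left-hand side of (A.7) is at most $C\eta^{1/2}y^{-3/2}\le C\eta^{1/5}$. □

### A.5. Proof of Lemma 2.6

By Lemma 2.3, $\omega(t)=t/\rho(t)$ is continuous and nonzero on $[t_0,\infty)$. Passing to the limit from $\mathbb C^+$ gives $\langle|r|^2\rangle\le1$ and $\psi(\omega(t))=t$.

We first show that $\omega(t)$ is never a negative real number. If it were, then $\psi'(s)=1-\langle\lambda^2/(s-\lambda)^2\rangle>0$ for all $s<\omega(t)$. So $\psi$ would map $(-\infty,\omega(t))$ increasingly onto $(-\infty,t)$. By uniqueness, its local analytic inverse agrees with $\omega$ in $\mathbb C^+$. Then $1/\omega$ would extend analytically across $(-\infty,t)$ with real values. This gives $\nu([0,t))=0$, contrary to the assumption.

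The rational function $\psi$ has finitely many critical values. At every other $t$, we have $d\omega/dt=1/\psi'$, where $\psi'=\psi'(\omega(t))$. Since $t/|\rho(t)|^2=|\omega(t)|^2/t$,

$$t\frac d{dt}\log\frac t{|\rho(t)|^2}=2\operatorname{Re}\frac\rho{\psi'}-1=\frac{|\rho|^2-|\rho-\psi'|^2}{|\psi'|^2}.$$

Here $\rho-\psi'=\langle r+r^2\rangle=\omega\langle\lambda/(\omega-\lambda)^2\rangle$.

If $\operatorname{Im}\omega>0$, the imaginary part of $t/\omega=1+\langle r\rangle$ gives $\langle\lambda/|\omega-\lambda|^2\rangle=t/|\omega|^2$. Hence $|\rho-\psi'|\le t/|\omega|=|\rho|$.

If $\omega$ is real and positive, then $\psi'=1-\langle r^2\rangle\ge0$ and $\rho-\psi'\ge0$. So again $|\rho-\psi'|\le|\rho|$.

The derivative is therefore nonnegative outside a finite set, and the lemma follows by continuity. □
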